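# How Weak Can a Negative Control Be? Minimax Limits for Modified Treatment Policies with Additive Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Olivas-Martinez, Gilbert and Rotnitzky (2025) use two negative controls to identify the mean outcome under a modified treatment policy, and find in simulations that estimation deteriorates as these proxies weaken. We determine how much of this deterioration is unavoidable. We consider a scalar confounder $U$, additive proxies, and a binary outcome whose regression is unrestricted apart from the existence of an outcome bridge. The treatment proxy is $Z=\rho U+e_Z$.

For bounded $U$, smooth noise, a known design and $\rho=n^{-\gamma}$, the minimax risk converges to a step function of $\gamma$, except possibly where $1/(2\gamma)$ is an integer. Its value is the error of the best $L^1$ approximation to the policy's density ratio by polynomials in $U$ of degree $\lfloor 1/(2\gamma)\rfloor$. For tapered shifts of a truncated normal exposure, uniform consistency therefore requires $\rho=n^{-o(1)}$. If the proxy noise is also a truncated normal, the condition becomes $n\rho\to\infty$.

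In the normal design we find the minimax risk up to constants, for all sample sizes and all proxy strengths below a fixed level. The influence-function variance is exponential in $\rho^{-2}$, yet the sample size needed for a fixed accuracy is polynomial in $\rho^{-1}$. For shifts of a normal exposure without covariates, we attain this rate without knowing the design.

## 1 Introduction

A modified treatment policy (MTP) changes each subject's natural exposure by a specified rule, such as raising an antibody titer by a fixed amount (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). Olivas-Martinez, Gilbert and Rotnitzky (2025), henceforth OGR, bring the proximal approach of Miao et al. (2018) and Cui et al. (2024) to this target. They give conditions under which a doubly robust estimator is asymptotically normal despite unmeasured confounding. In their experiments, performance declines with the correlation between the proxies and the confounder, even with parametric bridge functions. This raises the question of what the best possible estimator could do.

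Existing theory for weak identification centers on the scale $n^{-1/2}$ (Staiger and Stock, 1997). The closest minimax result we know is that of Han et al. (2026) for nonparametric instrumental regression. When all nontrivial singular values carry a common factor $n^{-\gamma}$, they obtain minimax rates for $\gamma<1/2$ and impossibility at $\gamma=1/2$. They also record that the singular values in a normal model are successive powers of the correlation. For proximal problems, Wang et al. (2026) bound the errors of particular estimators through the smallest singular value of a sieve matrix. Wang et al. (2025) study many weak moment conditions, and Graham and Rotnitzky (2026) relate discrete proxies to weak instruments. To our knowledge, none of these works gives the minimax risk of a causal mean as a proxy for a continuous confounder weakens.

We do so for additive proxies, a scalar confounder and binary outcomes. For a bounded confounder and a known design, Theorem 1 gives the exact limiting risk. With smooth noise and a nonpolynomial density ratio, there are infinitely many thresholds, all of the form $\rho=n^{-1/(2k)}$, and passing finitely many of them never gives consistency. With compactly supported noise, any power of $n$ can be the threshold for consistency. Theorem 2 gives the finite-sample rate in the normal design, and Theorem 3 attains it with unknown coefficients for shifts of a normal exposure without covariates.

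Several tools are borrowed. Pairing linear estimators with two-point lower bounds follows Donoho (1994) and Polyanskiy and Wu (2019); Pensky (2017) treats deconvolution functionals at a fixed noise level. The duality between moment matching and polynomial approximation is used by Lepski et al. (1999) and Cai and Low (2011). The principle that a $k$th moment costs $\rho^{-2k}$ observations in heavy noise appears in multi-reference alignment (Bandeira et al., 2020). Polynomial corrections for measurement error are standard (Stefanski, 1989), as is the extra information at the edge of a density (Ibragimov and Has'minskii, 1981). Bücker (2026) computes second moments of exponential tilts for both normal and compactly supported laws.

Section 2 describes the design that prompted the question, and Section 3 defines the minimax problem. Section 4 states the results, Section 5 applies them to the example, and Section 6 discusses their limits. Proofs and supporting lemmas are in the appendices.

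## 2 Motivating Example

In the simulations of OGR, the covariate $L$, the confounder $U$ and the exposure $A$ are generated from truncated normal laws. The negative controls are
$$
Z=0.2L+\beta_zU+e_Z,\qquad W=0.5L+\beta_wU+e_W,
$$
with independent standard normal errors truncated to $[-3,3]$. The policy $q$ is a shift by $0.4$, tapered near the largest dose.

Their Appendix F shows that the latent density ratio of this policy has the form
$$
c(A,L)\exp\{-d(A)U\},\qquad d(a)=a-q^{-1}(a). \tag{1}
$$
A treatment bridge is obtained by replacing $\exp(-dU)$ with
$$
\exp\{-d\,(Z-0.2L)/\beta_z\}\big/\mathbb E\exp(-d\,e_Z/\beta_z).
$$
It exists for every $\beta_z\neq0$, whether or not $e_Z$ is truncated. A small $\beta_z$ therefore affects only estimation, and we let it decrease while the rest of the design stays fixed.

## 3 Target of Inference and Minimax Risk

We observe $n$ independent copies of $O=(L,Z,W,A,Y)$ and wish to estimate $\psi=\mathbb E[Y\{q(A,L)\}]$. Write $V=(A,L,W)$, and let $\mathbb E_n$ denote the empirical mean. We code the outcome as $\pm1$, so all risks should be halved for the probability scale.

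### 3.1 Assumptions

**Assumption 1 (Additive proxies).** The confounder $U$ is scalar, and
$$
W=\beta U+e_W,\qquad Z=\rho U+e_Z,\qquad \beta\ne0,\quad \rho>0.
$$
The variables $(A,L,U)$, $e_W$ and $e_Z$ are independent, and the errors have finite moments of all orders.

**Assumption 2 (Binary outcome).** For a function $m$ with $|m|\le1$, $Y(a)=1$ if an independent uniform variable on $[0,1]$ falls below $\{1+m(a,L,U,W)\}/2$, and $Y(a)=-1$ otherwise. Also $Y=Y(A)$.

**Assumption 3 (Overlap).** The law of $(q(A,L),L,U)$ has a density $\alpha$ with respect to the law of $(A,L,U)$, and $\mathbb E\alpha^2<\infty$.

Known functions of $L$ can be subtracted from the proxies, so Assumption 1 covers Section 2. Assumptions 1 and 2 imply the consistency, randomization and negative control assumptions of OGR. As in their model, $W$ may affect $Y$. The function $\alpha$ is their $\widetilde\alpha_0$. Because $W$ is independent of $A$ given $(L,U)$, the target is
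$$
\psi(m)=\mathbb E(\alpha m).
$$

Let $\mathcal M$ be the set of functions $m$ with $|m|\le1$ that have a latent outcome bridge. This means that some square-integrable $h(V)$ satisfies $\mathbb E(h\mid A,L,U)=\mathbb E(m\mid A,L,U)$. We call the law of $(A,L,U,W,Z)$ the *design*, and define
$$
R_n(\rho)=\inf_{\hat\psi}\ \sup_{m\in\mathcal M}\ \mathbb E_m|\hat\psi-\psi(m)|.
$$
The estimator may use the design. Lower bounds on $R_n$ thus also hold when the design is unknown, and over any larger model.

## 4 Estimation and Its Limits

### 4.1 The Limiting Risk for a Bounded Confounder

We say that the density $f$ of $e_Z$ has *edge index* $\nu\in(0,\infty)$ if
$$
f(z)=(z_0^2-z^2)^{\nu-1}f_0(z)\,I\{|z|<z_0\},
$$
where $f_0$ is positive and infinitely differentiable on $[-z_0,z_0]$. We say that it has edge index $\nu=\infty$ if it is positive and infinitely differentiable on $\mathbb R$ and
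$$
\int\frac{\sup_{|x|\le1}f^{(j)}(z+x)^2}{\inf_{|x|\le1}f(z+x)}\,dz<\infty\qquad\text{for every }j\ge1. \tag{2}
$$
Symmetrically truncated normal noise has $\nu=1$. Normal and logistic noise have $\nu=\infty$.

Let $\mathcal P_k$ consist of the functions $\sum_{j=0}^kc_j(V)U^j$ with bounded coefficients, and put
$$
\Delta_k=\inf_{P\in\mathcal P_k}\mathbb E|\alpha-P|.
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $U$ is bounded, and $e_Z$ has edge index $\nu\in(0,\infty]$. Hold every part of the design fixed except $\rho$.*

*(i) Let $\rho_n=n^{-\gamma}$ with $\gamma>0$. If $\gamma\nu<1$, then $R_n(\rho_n)\to0$. If $\gamma\nu>1$ and $1/(2\gamma)$ is not an integer, then*
$$
R_n(\rho_n)\longrightarrow\Delta_{\lfloor1/(2\gamma)\rfloor}.
$$

*(ii) Suppose $\Delta_k>0$ for every $k$, and let $\rho_n\to0$. For $\nu<\infty$, $R_n(\rho_n)\to0$ if and only if $n\rho_n^\nu\to\infty$. For $\nu=\infty$, $R_n(\rho_n)\to0$ if and only if $\log(1/\rho_n)=o(\log n)$.*

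*(iii) Suppose $\nu=\infty$, $k\ge1$ and $\Delta_k<\varepsilon<\Delta_{k-1}$. As $\rho\to0$, the smallest $n$ with $R_n(\rho)\le\varepsilon$ is of exact order $\rho^{-2k}$.*

The condition $\Delta_k>0$ holds for (1). Indeed, $\Delta_k$ is at least the expectation of the conditional $L^1$ distance, given $V$, from $\alpha$ to the polynomials of degree at most $k$. These form a finite-dimensional space, and $U$ has a conditional density. The distance is therefore positive wherever $c(A,L)d(A)\ne0$.

The proof also shows that $\Delta_k\to0$. With smooth noise, the limit in part (i) then has infinitely many steps and is positive on every one.

### 4.2 The Finite-Sample Risk in the Normal Design

We next replace boundedness of $U$ by the following condition.

**Assumption 4 (Normal design).** We have $U=\theta A+\xi$ with $\theta>0$, where $\xi$, $e_W$ and $e_Z$ are independent standard normal variables, independent of $(A,L)$. Each $q(\cdot,l)$ is strictly increasing. For some $\delta>0$, $|q(a,l)-a|\le\delta$ and $p_\delta=\mathbb P\{q(A,L)=A+\delta\}>0$.

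The law of $(A,L)$ is restricted only by Assumption 3, and both plain and tapered shifts are allowed. Define
$$
\kappa=(1+\beta^2)^{-1/2},\qquad t=\kappa\theta\delta,\qquad \sigma=\kappa\rho,\qquad \lambda=t/\sigma=\theta\delta/\rho .
$$
Here $t$ measures the confounding of the shift that remains after conditioning on $W$, and $\sigma$ measures the remaining strength of $Z$. Put
$$
\Omega_n^2=\sum_{j=0}^\infty\frac1{j!}\min\left\{\sqrt{j+1}\,\Big(\frac{t^2}2\Big)^j,\ \frac{\lambda^{2j}}n\right\}. \tag{3}
$$
For $X$ standard normal, let
$$
\Delta_k(t)=\min_{\deg P\le k}\mathbb E\big|e^{tX-t^2/2}-P(X)\big|.
$$

**Theorem 2.** *Suppose Assumptions 1–4 hold.*

*(i) There are constants $c,C>0$, depending only on $t$, $p_\delta$ and $\mathbb E\alpha^2$, such that*
$$
c\,\Omega_n\le R_n(\rho)\le C\,\Omega_n\qquad\text{for all }n\ge1\text{ and }0<\sigma\le1/2.
$$

*(ii) If $q(a,l)=a+\delta$, all three conclusions of Theorem 1 for $\nu=\infty$ hold with the positive numbers $\Delta_k(t)$ in place of $\Delta_k$.*

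*(iii) If $|\beta|\ge1$, parts (i) and (ii) remain true when $\mathcal M$ is restricted to outcomes whose bridge satisfies $|h|\le1$.*

Part (iii) shows that the obstruction persists with a strong outcome proxy and a uniformly bounded outcome bridge.

To describe the optimal estimator, define Hermite polynomials by
$$
\sum_{j\ge0}\frac{y^j}{j!}H_j(x;v)=e^{yx-vy^2/2}.
$$
Let $d(a,l)=a-q^{-1}(a,l)$ on the image of the policy, and $d=0$ elsewhere. Set
$$
\alpha_0=\mathbb E(\alpha\mid V),\quad t_V=\kappa\theta\,d(A,L),\quad D=\frac{\mathbb E(Z\mid V)-Z}{\sigma},\quad v=\operatorname{var}(D)=1+\sigma^{-2}.
$$
The upper bound in part (i) is attained by $\mathbb E_n(GY)$, where
$$
G=\alpha_0\,e^{-t_V^2/4}\sum_{j<k}\frac{t_V^j}{j!}H_j\big(D;v-\tfrac12\big), \tag{4}
$$
$$
k=\min\{j\ge0:N_j\le1\},\qquad N_j=n\sqrt{j+1}\,\{2(v-1)\}^{-j}. \tag{5}
$$
The orthogonal expansion would use $H_j(D;v)$. Subtracting $1/2$ adapts the expansion to the $L^1$ norm, which governs the bias for bounded outcomes.

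We can now compare the minimax risk with the variance $\tau^2$ of the influence function in Theorem 3 of OGR. For a plain shift, the treatment bridge is
$$
g_0=\mathbb E(\alpha\mid A,L)\exp\{-\lambda(Z-\rho\theta A)-\lambda^2(1+\rho^2)/2\}.
$$
At $m=0$ the outcome bridge is zero, so that variance is $\tau^2=\mathbb Eg_0^2=e^{\lambda^2}\mathbb E\alpha^2$.

**Corollary 1.** *Under Assumptions 1–4 with $q(a,l)=a+\delta$, let $\rho=\rho_n\to0$ with the rest of the design fixed, and put $n_*=(2/\sigma^2)^{\lambda^2}$. If $\limsup\log n/\log n_*<1$, then $R_n=o(\tau/\sqrt n)$. If $\liminf\log n/\log n_*>1$, then $R_n\asymp\tau/\sqrt n$.*

A sample-size calculation based on $\tau^2$ is thus exponential in $\rho^{-2}$, whereas Theorem 2(ii) shows that a polynomial in $\rho^{-1}$ suffices for any fixed accuracy.

**Remark 1.** Suppose that $m$ is known not to depend on $w$ and that both proxies are weak. Then Theorem 2(i) holds with $t=\theta\delta$, $\sigma=(\rho^2+\beta^2)^{1/2}\le1/2$ and $\lambda=t/\sigma$. The reduction is given after the proof of Theorem 2.

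### 4.3 Estimation When the Design Is Unknown

Consider the normal design without $L$, with $A$ normal and $q(a)=a+\delta$. Every ingredient of (4) and (5) is then a function of the first two moments of $(A,W,Z)$.

To see this, let $c_Z$ and $c_W$ be the slopes of $Z$ and $W$ on $A$, and let $c_{ZW}=\operatorname{cov}(Z,W\mid A)$. These equal $\rho\theta$, $\beta\theta$ and $\rho\beta$, so
$$
\theta^2=\frac{c_Zc_W}{c_{ZW}},\qquad \kappa^2=1-\frac{c_W^2}{\theta^2\operatorname{var}(W\mid A)},\qquad \sigma=\frac{\kappa c_Z}\theta,\qquad v=\frac{\operatorname{var}(Z\mid V)}{\sigma^2}. \tag{6}
$$
Moreover, $\alpha_0(a,w)=p(a-\delta\mid w)/p(a\mid w)$ is a ratio of normal densities.

Compute $\hat G$ from (4)–(6) using the sample moments of the first half of the data. Let $\hat\psi^{H}$ be the mean of $\hat GY$ over the second half, clipped to $[-1,1]$. Set it to zero if any formula is undefined. The estimator is unchanged when $Z$ and $W$ are shifted or rescaled, so it does not use our normalization of the errors.

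**Theorem 3.** *Suppose Assumptions 1–4 hold without $L$, with $A$ normal and $q(a)=a+\delta$. There is a constant $C$, depending only on $\theta$, $\beta$, $\delta$ and the law of $A$, such that*
$$
\sup_{|m|\le1}\mathbb E_m|\hat\psi^H-\psi(m)|\le C\,\Omega_n\qquad\text{for all }n\ge2\text{ and }0<\sigma\le1/2.
$$

For bounded $U$, a standard sieve estimator reaches any fixed accuracy when $\rho_n=n^{-o(1)}$, without knowing $\rho$, $\beta$ or the error laws. Let $B(x)=(1,x,\dots,x^k)^\top$. Partition the space of $(A,L)$ into finitely many cells $\mathcal C$, and write $I_{\mathcal C}=I\{(A,L)\in\mathcal C\}$. Define $\hat\psi^{S}$ by clipping
$$
\sum_{\mathcal C}\mathbb E_n\big[I\{(q(A,L),L)\in\mathcal C\}B(W)\big]^\top\,
\mathbb E_n\big[I_{\mathcal C}B(Z)B(W)^\top\big]^{-1}\,
\mathbb E_n\big[I_{\mathcal C}B(Z)Y\big]
$$
to $[-1,1]$. A cell with a singular matrix contributes zero.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $U$ is bounded and has no atoms. For each $\varepsilon>0$ there are a degree $k$ and a partition, depending only on $\varepsilon$, $q$ and the law of $(A,L,U)$, such that*
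$$
\limsup_{n\to\infty}\ \sup_{|m|\le1}\mathbb E_m|\hat\psi^S-\psi(m)|\le\varepsilon
$$
*whenever $\rho_n\le1$, $n\rho_n^{2k}\to\infty$, and the rest of the design is fixed.*

## 5 Application to the Motivating Example

Take the design of Section 2 as known, fix $\beta_w$, and let $\beta_z\downarrow0$. The noise has $\nu=1$, so uniformly consistent estimation over $\mathcal M$ is possible exactly when $n\beta_z\to\infty$.

Now remove the truncation of $e_Z$ and change nothing else. This moves $0.27\%$ of its probability mass. Uniform consistency is then possible exactly when $\beta_z=n^{-o(1)}$. For instance, at $\beta_z=n^{-1/9}$ the minimax risk tends to zero with truncation and to $\Delta_4>0$ without it. The correlation between proxy and confounder thus does not determine the difficulty.

If all truncations are removed and the shift is plain, Theorem 2 applies after subtracting linear terms in $L$ and multiplying $U$ by $\sqrt2$. For $\beta_w=-2$ we obtain $\beta^2=2$, $t=0.4/\sqrt6$ and $\lambda=0.4/\beta_z$. The best constant approximant is the median. By convexity, the best linear approximant interpolates at the normal quartiles. Hence
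$$
\Delta_0(t)=2\Phi(t)-1\approx0.130,\qquad
\Delta_1(t)=1-2\,\mathbb P\{|X+t|\le\Phi^{-1}(3/4)\}\approx0.011.
$$

The later steps are therefore low for this modest shift, but the gain over the exact bridge can be large. At $\beta_z=0.1$, that bridge has second moment $e^{16}\mathbb E\alpha^2\approx8.9\times10^6\,\mathbb E\alpha^2$. The linear weight $\alpha_0(1+tD)$ has second moment at most $17\,\mathbb E\alpha^2$. Its bias is at most $(e^{t^2}-1-t^2)^{1/2}<0.019$ for every outcome regression.

## 6 Discussion

In the designs studied here, no estimator can remove the loss caused by a polynomially weak proxy with smooth noise, unless the policy's density ratio is polynomial in the confounder. In the normal design, however, the loss is far smaller than the influence-function variance suggests, and a truncated bridge attains the optimal rate.

The results are worst-case statements over outcome regressions. Except in Remark 1, the lower bounds use the possibility that $W$ affects $Y$. Further restrictions on the outcome may lower the risk. The exact constants and the sufficiency of $n\rho^\nu\to\infty$ are proved for a known design. We have not determined the exact limit at the critical exponents, or treated vector confounders or a direct effect of $Z$ on $A$.

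## Appendix A. Proofs of Main Results

Constants $c,C$ may change from line to line and never depend on $n$ or $\rho$. Write $\bar m=\mathbb E(m\mid V,Z)$.

If an error $e$ has all moments, the map $Q\mapsto\mathbb EQ(\cdot+e)$ on polynomials is triangular with unit diagonal. There are therefore monic polynomials $Q_j^Z$ and $Q_j^W$ of degree $j$ with
$$
\mathbb E\{\rho^{-j}Q_j^Z(Z)\mid V,U\}=U^j,\qquad \mathbb E\{\beta^{-j}Q_j^W(W)\mid A,L,U\}=U^j. \tag{A.1}
$$

### Proof of Theorem 1

Let $|U|\le M$ and take $\rho$ small.

*Upper bounds.* For $P=\sum_{j\le k}c_j(V)U^j\in\mathcal P_k$, apply Lemma B.1(b) with $G=\sum_{j\le k}c_j(V)\rho^{-j}Q_j^Z(Z)$. This gives
$$
R_n(\rho)\le\mathbb E|\alpha-P|+C_P\,(n\rho^{2k})^{-1/2}. \tag{A.2}
$$

If $\nu<\infty$, the moment generating function $M_f$ of $e_Z$ satisfies $M_f(s)\asymp e^{z_0s}s^{-\nu}$ for $s\ge1$. For $j\ge1$, the variable $e^{jZ/\rho}/M_f(j/\rho)$ has conditional mean $e^{jU}$ given $(V,U)$, and second moment
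$$
\mathbb E(e^{2jU})\,M_f(2j/\rho)/M_f(j/\rho)^2\le C_j\rho^{-\nu}.
$$
Every finite sum $P=\sum_{j\ge0}c_j(V)e^{jU}$ with bounded coefficients thus satisfies
$$
R_n(\rho)\le\mathbb E|\alpha-P|+C_P\,(n\rho^\nu)^{-1/2}. \tag{A.3}
$$

Products of a bounded function of $V$ and a continuous function of $U$ span a dense subspace of $L^1(V,U)$. By the Weierstrass theorem, the exponential sums and $\bigcup_k\mathcal P_k$ are both dense. Thus $\Delta_k\to0$, and for $\nu<\infty$, $n\rho^\nu\to\infty$ implies $R_n\to0$.

*Lower bounds.* By the Hahn–Banach theorem there is $m_k$ with
$$
|m_k|\le1,\qquad \psi(m_k)=\Delta_k,\qquad \mathbb E(m_kU^j\mid V)=0\quad(0\le j\le k).
$$
By Lemma B.2(a), Lemma B.1(a) applies to $m_k$ and to its multiples by constants in $[0,1]$. Bayes' formula gives
$$
\mathbb E\bar m_k^2=\mathbb E\int\frac{[\mathbb E\{m_kf(z-\rho U)\mid V\}]^2}{\mathbb E\{f(z-\rho U)\mid V\}}\,dz. \tag{A.4}
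$$
Wherever $f$ is smooth on $[z-M\rho,z+M\rho]$, expand it about $z$ to order $k$. The polynomial terms vanish, so
$$
|\mathbb E\{m_kf(z-\rho U)\mid V\}|\le(M\rho)^{k+1}\sup_{|x|\le M\rho}|f^{(k+1)}(z+x)|.
$$
For $\nu=\infty$, condition (2) now yields
$$
\mathbb E\bar m_k^2\le C\rho^{2k+2}. \tag{A.5}
$$

For $\nu<\infty$, put $x=z_0-|z|$. When $x\ge2M\rho$, the denominator in (A.4) is at least $cx^{\nu-1}$, and the supremum above is at most $Cx^{\nu-k-2}$. The remaining values of $Z$ have probability at most $\mathbb P(|e_Z|>z_0-3M\rho)\le C\rho^\nu$, and $|\bar m_k|\le1$ there. Hence
$$
\mathbb E\bar m_k^2\le C\rho^\nu+C\rho^{2k+2}\int_{2M\rho}^{z_0}x^{\nu-2k-3}\,dx. \tag{A.6}
$$
This is $O\{\rho^{\min(\nu,2k+2)}\log(1/\rho)\}$ in all cases, and $O(\rho^\nu)$ when $2k+2>\nu$.

*Part (i).* The case $\gamma\nu<1$ follows from (A.3). In the other case take $k=\lfloor1/(2\gamma)\rfloor$, so that $2k\gamma<1<(2k+2)\gamma$. Then (A.2) gives $\limsup R_n\le\Delta_k$. By (A.5) or (A.6), $n\mathbb E\bar m_k^2\to0$, so Lemma B.1(a) gives $\liminf R_n\ge\Delta_k$.

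*Part (ii).* Sufficiency follows from (A.3) for $\nu<\infty$, and from (A.2) and $\Delta_k\to0$ for $\nu=\infty$.

For necessity, first suppose $\nu<\infty$ and $n\rho_n^\nu$ is bounded along a subsequence. Choose $k$ with $2k+2>\nu$ and apply Lemma B.1(a) to a sufficiently small constant multiple of $m_k$. The risk stays bounded away from zero on that subsequence.

Next suppose $\nu=\infty$ and $\rho_n\le n^{-\gamma}$ along a subsequence, for some $\gamma>0$. Choose $k$ with $(2k+2)\gamma>1$. By (A.5), the lower limit of the risk on that subsequence is at least $\Delta_k>0$.

*Part (iii).* Choose $P\in\mathcal P_k$ with $\mathbb E|\alpha-P|<\varepsilon$. By (A.2), $R_n\le\varepsilon$ for $n\ge C\rho^{-2k}$. Lemma B.1(a) and (A.5), applied to $m_{k-1}$, give $R_n>\varepsilon$ for $n\le c\rho^{-2k}$. ∎

### Proof of Theorem 2

*Step 1: reduction.* Put
$$
X=\kappa(\beta e_W-\xi),\qquad T=\kappa(\beta\xi+e_W)=\kappa(W-\beta\theta A).
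$$
These are independent standard normal variables, independent of $(A,L)$, and $\xi=\kappa(\beta T-X)$. In particular, $X$ is independent of $V$.

Given $q(A,L)=a$ and $L=l$, the confounder is normal with mean $\theta\{a-d(a,l)\}$ and variance one. Therefore $\alpha=\mathbb E(\alpha\mid A,L)\exp(-\theta d\xi-\theta^2d^2/2)$. Substituting for $\xi$ gives
$$
\alpha=\alpha_0\,e^{t_VX-t_V^2/2},\qquad D=X-e_Z/\sigma,\qquad |t_V|\le t. \tag{A.7}
$$

Define
$$
u_j=\frac{(j+1)^{1/4}}{(2^jj!)^{1/2}},\qquad a_j=u_jt^j,\qquad \omega_j=a_j\min(1,N_j^{-1/2}).
$$
Then
$$
N_j=n\,j!\,\sigma^{2j}u_j^2,\qquad \frac{a_j^2}{N_j}=\frac{\lambda^{2j}}{n\,j!},\qquad \Omega_n^2=\sum_j\omega_j^2 .
$$
Since $\sigma\le1/2$ and $a_{j+1}/a_j\le t/\sqrt{j+1}$, for every $j$ we have
$$
N_{j+1}\le N_j/4,\qquad \sum_{i\ge0}2^ia_{j+i}\le Ca_j. \tag{A.8}
$$
In Steps 2 and 3, $k$ is given by (5).

*Step 2: upper bound.* The generating function shows that $\mathbb E\{H_j(D;v-\frac12)\mid V,U\}=H_j(X;\frac12)$. By (A.7), $\mathbb E(G\mid V,U)$ is the sum of the first $k$ terms of
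$$
\alpha=\alpha_0e^{-t_V^2/4}\sum_{j\ge0}\frac{t_V^j}{j!}H_j(X;\tfrac12).
$$
Lemma B.3(a), (A.8) and $\mathbb E\alpha_0=1$ bound the $L^1$ norm of the remainder by $Ca_k=C\omega_k$.

Apply Lemma B.4(b) conditionally on $V$, with $\mu=0$ and $\eta=-1/2$. Because $t^2v=t^2+\lambda^2$,
$$
\mathbb EG^2\le C\sum_{j<k}\frac{(t^2+\lambda^2)^j}{j!}\le Ce^{t^2}\sum_{j<k}\frac{\lambda^{2j}}{j!}=Ce^{t^2}n\sum_{j<k}\omega_j^2. \tag{A.9}
$$
Lemma B.1(b) gives $R_n\le C\Omega_n$.

*Step 3: lower bound.* Consider $m=I\{d(A,L)=\delta\}\,s(X)$ with $|s|\le1$. By Lemma B.2(b), Lemma B.1(a) applies to it. Put $F(y)=\mathbb Es(X+y)$. For a power series, define
$$
\Big\|\sum_jf_jy^j\Big\|_\sigma^2=\sum_jj!\,\sigma^{2j}f_j^2 .
$$
If $F(y)=\sum_jf_jy^j$, then $s=\sum_jf_jH_j(\cdot\,;1)$ in $L^2$ of the standard normal law. The correlation of $X$ and $D$ is at most $\sigma$. Mehler's formula and (A.7) therefore give
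$$
\psi(m)=p_\delta F(t),\qquad \mathbb E\bar m^2\le\|F\|_\sigma^2. \tag{A.10}
$$
It suffices to construct $s$ with $|s|\le C$, $F(t)\ge c\Omega_n$ and $\|F\|_\sigma\le Cn^{-1/2}$. A small constant multiple of it then proves the lower bound through Lemma B.1(a).

Let $J=\lfloor2\lambda^2\rfloor$ and $S^2=\sum_{j\le J}\omega_j^2$. Both entries of the minimum defining $\omega_j$ have successive ratios at most $\lambda/\sqrt{j+1}$. Thus $\omega_{j+1}^2\le\omega_j^2/2$ for $j\ge J$, and $S^2\ge\Omega_n^2/2$.

For $j\le J$ put $b_j=\omega_j^2/(a_jS)$. We have $b_j\le N_j^{-1/2}$ for $j<k$, and $b_j\le a_j/a_k$ for $k\le j\le J$. Together with (A.8), this gives
$$
\sum_jb_j\le C,\qquad \sum_jb_ja_j=S,\qquad \sum_jb_j^2N_j\le1.
$$

Take $s=\sum_{j\le J}b_js_j$, with $s_j$ from Lemma B.3(b). Then $|s|\le C$ and
$$
F(y)=c\,e^{-y^2/4}P(y),\qquad P(y)=\sum_{j\le J}b_ju_j(y^j-\ell_jy^{j+2}).
$$
Since $\ell_jt^2\le1/2$, we have $F(t)\ge cS$. Since $\ell_j\sigma^2\{(j+1)(j+2)\}^{1/2}\le1$, the triangle inequality gives
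$$
\|P\|_\sigma\le2\Big(\sum_jb_j^2N_j/n\Big)^{1/2}\le2n^{-1/2}.
$$

The degree of $P$ is at most $J+2$, so $\|y^{2i}P\|_\sigma\le\{\sigma^2(J+2+2i)\}^i\|P\|_\sigma$. Using $x^i/i!\le2^{-i}e^{2x}$ for $x\ge0$,
$$
\|e^{-y^2/4}P\|_\sigma\le\|P\|_\sigma\sum_{i\ge0}\frac{\{\sigma^2(J+2+2i)/4\}^i}{i!}
\le\|P\|_\sigma\,e^{\sigma^2(J+2)/2}\sum_{i\ge0}\Big(\frac{e^{\sigma^2}}2\Big)^i .
$$
The right side is at most $Cn^{-1/2}$, because $\sigma^2J\le2t^2$ and $e^{\sigma^2}\le e^{1/4}<2$. This proves part (i).

*Step 4: parts (ii) and (iii).* For a plain shift, $t_V=t$. Fix any $k$, and let $\sum_{j\le k}c_jx^j$ attain $\Delta_k(t)$. The weight $\alpha_0\sum_{j\le k}c_jH_j(D;\sigma^{-2})$ has conditional mean $\alpha_0\sum_{j\le k}c_jX^j$. It gives (A.2) with first term $\Delta_k(t)$.

By duality there is $s$ with $|s|\le1$, orthogonal to all polynomials of degree at most $k$, such that $F(t)=\Delta_k(t)$. Then $f_0=\dots=f_k=0$ and $\sum_jj!f_j^2\le1$, so (A.10) gives (A.5).

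The numbers $\Delta_k(t)$ are positive because an exponential is not a polynomial. They tend to zero by the expansion in Step 2. The arguments for parts (i)–(iii) of Theorem 1 now prove part (ii).

Every outcome used in these lower bounds has a bridge with $|h|\le1$ when $|\beta|\ge1$, by Lemma B.2(b). This proves part (iii). ∎

For Remark 1, take $V=(A,L)$, $X=-\xi$, $t_V=\theta d$ and $D=\theta A-(\rho Z+\beta W)/\sigma^2$. Then (A.7) holds with $(\rho e_Z+\beta e_W)/\sigma$ in place of $e_Z$. The remaining observed coordinate, $\beta Z-\rho W$, is independent of $(A,L,U,D,Y)$. The first assertion of Lemma B.2(b) has the same proof, and Steps 2 and 3 are unchanged.

### Proof of Corollary 1

Let $K$ be Poisson with mean $\lambda^2$. Formula (3) can be written as
$$
\Omega_n^2=n^{-1}e^{\lambda^2}\,\mathbb E\min(1,N_K).
$$
As $\lambda\to\infty$, $K/\lambda^2\to1$ in probability, so $\log N_K=\log n-\{1+o_p(1)\}\log n_*$. The expectation tends to zero in the first case and to one in the second. Apply Theorem 2(i). ∎

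### Proof of Theorem 3

We keep the notation of the proof of Theorem 2, with $k$ given by (5). If $N_1\le1$, then $\Omega_n\ge a_1$ and the claim follows from clipping. Assume therefore that $N_1>1$, so $k\ge2$.

*Step 1: a good event.* Put $p=2$ if $N_2\ge1/2$ and $p=1$ otherwise, and let $x=n^{-1/2}\sigma^{-p}$. Since $N_p\ge1/2$, we have $x\le C\omega_p\le C\Omega_n$. We also have $k^2x\le C$. This is immediate for $k=2$, and for $k\ge3$ it follows from $N_2\ge4^{k-3}$.

Let $\zeta$ be $\sigma^{-p}$ times the largest absolute error among the first and second sample moments of the first half. Then $\mathbb E\zeta^2\le Cx^2$. For a small fixed $c_1>0$,
$$
\mathbb P(k\zeta>c_1)\le Ck^2x^2\le C\Omega_n .
$$
The loss is at most 2. It thus suffices to bound the conditional risk, given the first half, by $C(\Omega_n+\zeta)$ on the event $k\zeta\le c_1$.

*Step 2: the estimated weight.* Both $c_Z$ and $|c_{ZW}|$ are of exact order $\sigma$, and their estimation errors are $O(\zeta\sigma)$. By (6), the ratios
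$$
\hat t/t,\qquad r=\sigma/\hat\sigma,\qquad (\hat v-1)/(v-1)
$$
are all $1+O(\zeta)$. Moreover $\hat D=r(D+\mu)$, where $\mu$ is an affine function of $V$ with coefficients $O(\zeta)$. The function $\log(\hat\alpha_0/\alpha_0)$ is also affine with coefficients $O(\zeta)$.

For $c_1$ small, $\hat N_j/N_j\in[1/2,2]$ for all $j\le k+1$. By (A.8),
$$
\hat k\le k+1,\qquad N_{\hat k}\le2,\qquad N_j>1/2\quad(j<\hat k). \tag{A.11}
$$
The identity $H_j(rz;r^2w)=r^jH_j(z;w)$ gives
$$
\hat G=\hat\alpha_0e^{-\hat t^2/4}\sum_{j<\hat k}\frac{y^j}{j!}H_j(D+\mu;v-\tfrac12+\eta),
$$
where
$$
y=r\hat t=t\{1+O(\zeta)\},\qquad
\eta=\frac{\widehat{\operatorname{var}}(Z\mid V)-\operatorname{var}(Z\mid V)}{\sigma^2}+\frac{1-r^{-2}}2 .
$$
If $p=2$, then $\eta=O(\zeta)$. If $p=1$, then $\hat N_2<1$ and $\hat k\le2$. As $H_0$ and $H_1$ do not depend on their second argument, we may then replace $\eta$ by zero.

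*Step 3: bias and variance.* For an observation in the second half,
$$
\mathbb E(\hat G\mid V,U)=\hat\alpha_0e^{-\hat t^2/4}\sum_{j<\hat k}\frac{y^j}{j!}H_j(X+\mu;\tfrac12+\eta).
$$
The corresponding infinite series equals $\alpha$ times the exponential of an affine function of $(V,X)$ with coefficients $O(\zeta)$. Since $(V,X)$ is normal, its $L^1$ distance from $\alpha$ is $O(\zeta)$.

By Cauchy–Schwarz, $\mathbb E(\hat\alpha_0e^{|\mu|\sqrt{2j}})\le Ce^{C\zeta j}$. Lemma B.4(a), applied conditionally on $V$, thus bounds the $L^1$ norm of the omitted terms by
$$
C\sum_{j\ge\hat k}a_je^{C\zeta j}\le Ca_{\hat k}\le C\Omega_n .
$$
Here we used $\hat k\zeta\le2c_1$, (A.8) and (A.11).

Finally, $(y/t)^{2j}\le C$ for $j\le k$. Lemma B.4(b), the calculation in (A.9), and (A.11) give
$$
\mathbb E\hat G^2\le C\sum_{j<\hat k}\lambda^{2j}/j!\le Cn\Omega_n^2 .
$$
Lemma B.1(b) completes the proof, since clipping cannot increase the error. ∎

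### Proof of Proposition 1

The estimator is unchanged by invertible linear transformations of $B(Z)$ and of $B(W)$. We may therefore replace their entries by the polynomials in (A.1). The three empirical means for a cell then have expectations
$$
\mathbb E\{I_{\mathcal C}\alpha B(U)\},\qquad \mathbb E\{I_{\mathcal C}B(U)B(U)^\top\},\qquad \mathbb E\{I_{\mathcal C}B(U)m\}.
$$
Their entries have variances $O(n^{-1}\rho_n^{-2k})$, uniformly in $m$. The middle matrix is nonsingular for each cell of positive probability, because $U$ has no atoms. Cells of probability zero contribute nothing.

Before clipping, the estimator therefore converges in probability to $\mathbb E\{(\Pi\alpha)m\}$, uniformly in $m$. Here $\Pi$ is the $L^2$ projection onto the span of the functions $I_{\mathcal C}U^j$, $j\le k$. The upper limit of the maximal risk is thus at most $\|\alpha-\Pi\alpha\|_2$. Since $U$ is bounded, the union of these spans over all partitions and degrees is dense in $L^2(A,L,U)$. ∎

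## Appendix B. Supporting Lemmas

The first lemma supplies the two risk bounds used throughout.

**Lemma B.1.** *Suppose Assumptions 1–3 hold.*

*(a) If $m$ lies in the $L^1$ closure of $\mathcal M$, then*
$$
R_n(\rho)\ge|\psi(m)|\big[1-\{\exp(n\mathbb E\bar m^2)-1\}^{1/2}\big].
$$
*The same bound holds over any class that contains $m$ and $-m$.*

*(b) For every square-integrable $G=G(V,Z)$ and every $|m|\le1$,*
$$
\mathbb E_m|\mathbb E_n(GY)-\psi(m)|\le\mathbb E|\mathbb E(G\mid V,U)-\alpha|+(\mathbb EG^2/n)^{1/2}.
$$

*Proof.* (a) The observed law $\mathbb P_m$ has density $1+Y\bar m$ with respect to $\mathbb P_0$. Hence
$$
\chi^2(\mathbb P_{\pm m}^n\,\|\,\mathbb P_0^n)=(1+\mathbb E\bar m^2)^n-1.
$$
The total variation distance $\mathrm{TV}$ between $\mathbb P_m^n$ and $\mathbb P_{-m}^n$ is at most the square root of this quantity. Since $\psi(-m)=-\psi(m)$, the two risks of any estimator sum to at least $2|\psi(m)|(1-\mathrm{TV})$. This proves the bound for a class containing $\pm m$. It extends to the closure of $\mathcal M$ because $\psi(m)$ and $\mathbb E\bar m^2$ are $L^1$-continuous on $\{|m|\le1\}$.

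(b) We have $\mathbb E_m(GY)=\mathbb E\{\mathbb E(G\mid V,U)m\}$ and $\operatorname{var}(GY)\le\mathbb EG^2$. ∎

The next lemma shows that requiring an outcome bridge does not weaken the lower bounds.

**Lemma B.2.** *Suppose Assumption 1 holds.*

*(a) If $U$ is bounded, every $m$ with $|m|\le1$ lies in the $L^1$ closure of $\mathcal M$.*

*(b) Under Assumption 4, let $X=\kappa(\beta e_W-\xi)$ and $m=I\{d(A,L)=\delta\}s(X)$ with $|s|\le1$. Then $m$ lies in that closure. If $|\beta|\ge1$, it has a bridge with $|h|\le1$.*

*Proof.* (a) Let $|U|\le M$. Approximate $m$ in $L^1$ by a continuous, compactly supported $m_1$ with $|m_1|\le1-\eta$, where $\eta>0$ is small. The function
$$
F(a,l,u)=\mathbb E\,m_1(a,l,u,\beta u+e_W)
$$
is uniformly continuous in $u$, uniformly in $(a,l)$. A Bernstein polynomial $P$ of $F$ in $u\in[-M,M]$, of sufficiently high degree, has bounded coefficients and satisfies $|P-F|\le\eta$.

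The function $m_1+P-F$ is bounded by one and lies within $\eta$ of $m_1$. Its conditional mean given $(A,L,U)$ is $P$. By (A.1), replacing $U^j$ in $P$ with $\beta^{-j}Q_j^W(W)$ gives a bridge.

(b) Trigonometric polynomials bounded by one approximate $s$ in $L^1$ of the normal law: periodize $s$ outside a long interval and take Fejér means. The conditional mean of $e^{i\omega X}$ given $(A,L,U)$ is a constant multiple of $e^{-i\omega\kappa\xi}$. The conditional mean of $\exp\{-i\omega\kappa(W/\beta-\theta A)\}$ is a nonzero constant multiple of the same function. Each approximant therefore has a bounded bridge.

If $|\beta|\ge1$, let $X'$ be standard normal and put
$$
h(a,l,w)=I\{d(a,l)=\delta\}\ \mathbb E\,s\big\{-\kappa(w/\beta-\theta a)+\kappa(\beta^2-\beta^{-2})^{1/2}X'\big\}.
$$
With $(a,l,w)=(A,L,W)$ and $X'$ independent, the argument of $s$ has conditional law $N(-\kappa\xi,\kappa^2\beta^2)$ given $(A,L,U)$. So does $X$. Thus $h$ is a bridge, and $|h|\le1$. ∎

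In the last two lemmas, $X$ is standard normal and $u_j=(j+1)^{1/4}(2^jj!)^{-1/2}$. The first provides matching upper and lower estimates. We use standard facts on Hermite functions and Sonin's monotonicity argument (Szegő, 1975).

**Lemma B.3.** *(a) For every $j\ge0$, $\mathbb E|H_j(X;\frac12)|/j!\le\pi^{1/4}u_j$.*

*(b) For each $t>0$ there are $c>0$, functions $s_j$ with $|s_j|\le1$, and numbers $\ell_j$ such that, for every $j\ge0$,*
$$
\mathbb Es_j(X+y)=c\,u_jy^j(1-\ell_jy^2)e^{-y^2/4},\qquad 0\le\ell_j\le\frac1{2(j+1)},\qquad \ell_jt^2\le\frac12 .
$$

*Proof.* The Hermite functions $\chi_j(x)=\pi^{-1/4}(2^j/j!)^{1/2}H_j(x;\frac12)e^{-x^2/2}$ satisfy
$$
\int\chi_j^2=1,\qquad \int x^2\chi_j^2=j+\tfrac12,\qquad \chi_j''=(x^2-2j-1)\chi_j .
$$
Cauchy–Schwarz with weight $1+x^2/(j+1)$ gives $\int|\chi_j|\le(2\pi)^{1/2}(j+1)^{1/4}$, which is (a).

For (b), we first show that
$$
\sup_x|\chi_j'(x)|\le C(j+1)^{1/4}. \tag{B.1}
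$$
The function $\Gamma=(\chi_j')^2+(2j+1-x^2)\chi_j^2$ has derivative $-2x\chi_j^2$, so it is largest at zero. At a maximizer of $|\chi_j'|$ we have $\chi_j''=0$, and hence $(\chi_j')^2=\Gamma\le\Gamma(0)$. By parity and the formulas
$$
\chi_{2i}(0)^2=\pi^{-1/2}4^{-i}\binom{2i}i,\qquad \chi_{2i+1}'(0)^2=(4i+2)\chi_{2i}(0)^2,
$$
we have $\Gamma(0)\le C\sqrt{j+1}$. This proves (B.1).

Completing the square gives
$$
\mathbb E\chi_j(X+y)=2^{-1/2}\pi^{-1/4}(2^jj!)^{-1/2}y^je^{-y^2/4}. \tag{B.2}
$$
If $j+1\ge t^2$, take
$$
s_j=c'\sqrt2\,(j+1)^{-1/4}\chi_{j+1}',\qquad \ell_j=\frac1{2(j+1)}.
$$
The claimed identity follows by differentiating (B.2) at index $j+1$. For the finitely many remaining $j$, take $s_j=c'(j+1)^{1/4}\chi_j$ and $\ell_j=0$. By (B.1), a single small $c'>0$ makes every $|s_j|$ at most one. ∎

The final lemma controls the variance of (4) and the effect of estimating the design.

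**Lemma B.4.** *Let $\mu,\eta,y$ be real, let $v>0$, and let $D\sim N(0,v)$. Then*

*(a)* $\ \mathbb E|H_j(X+\mu;\tfrac12+\eta)|/j!\le\pi^{1/4}u_j\exp(|\mu|\sqrt{2j}+|\eta|j)$;

*(b)* $\ \mathbb E\big\{\sum_{j<k}y^jH_j(D+\mu;v+\eta)/j!\big\}^2\le\exp(2|y\mu|+|\eta|y^2)\sum_{j<k}(y^2v)^j/j!$.

*Proof.* Write $\exp(\mu z-\eta z^2/2)=\sum_iw_iz^i$. For $z\ge0$,
$$
\sum_i|w_i|z^i\le\exp(|\mu|z+|\eta|z^2/2).
$$
Multiplying generating functions gives
$$
\frac{H_j(x+\mu;v+\eta)}{j!}=\sum_{i\le j}w_i\frac{H_{j-i}(x;v)}{(j-i)!}.
$$
Part (a) follows on taking $v=1/2$ and using Lemma B.3(a) with $u_{j-i}\le(2j)^{i/2}u_j$.

For (b), the sum in braces equals
$$
\sum_{l<k}\Big(\sum_{i<k-l}w_iy^i\Big)\frac{y^l}{l!}H_l(D;v).
$$
The variables $H_l(D;v)$ are orthogonal with second moments $l!\,v^l$, which gives the bound. ∎
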